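# Conservative Online Kernel Logistic Regression with Fast Rates and a Near-Optimal Number of Updates for Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online Kernel Logistic Regression (KLR) with *conservative* learners, which retain some training examples and forget the others entirely. Zhang et al. (2012) proved that such a learner comes within a factor $2/(2-\eta)$ of the best risk at norm $R$, up to an additive term $O(R^2/(\eta T))$. We replace $R^2/\eta$ by $\min\{\Gamma+R^2,\ \Gamma\ln T\}$, where $\Gamma\le R^2/\eta$ is the maximum information gain of the kernel at scale $R^2/\eta$. The new term is never larger by more than an absolute constant factor, and it is polylogarithmic for finite-dimensional and Gaussian kernels. The expected number of retained examples is essentially bounded by the cumulative loss, and the logistic model need not be correct. Lower bounds for every kernel show that the sample size and the number of updates are both optimal among conservative learners, up to logarithmic factors. For Matérn kernels at high accuracy they are optimal up to constants.

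## Introduction

Kernel Logistic Regression (KLR) is a standard nonparametric method for estimating class probabilities. Its loss has a nonzero derivative everywhere, so the usual training methods turn every example into a support vector. This makes KLR expensive on large data sets.

Zhang et al. (2012) proposed *conservative* online learning as a remedy. A coin flip decides whether each example is used for an update or is discarded. Their main guarantee (Theorem 3 there) states that after $T$ i.i.d. examples, for $0<\eta<2$,

$$
\mathrm E[\bar\ell(\hat f)]\le \frac{2}{2-\eta}\,\bar\ell(f^*)+\frac{R^2}{\eta(2-\eta)T}. \tag{1}
$$

Here $\bar\ell$ is the logistic risk and $f^*$ is the best function of norm at most $R$. Their rule still keeps each example with probability at least $1-\eta/2$. Zhang et al. (2013) later reduced the number of updates to the order of the cumulative loss. Both methods are gradient methods, and on noisy data their excess risk bounds are of order $R/\sqrt T$ whatever the kernel. Bayesian mixtures can converge much faster, but they use every example.

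In this paper, we obtain the fast rates and the small number of updates with one algorithm. Table 1 compares the methods. Our bound on the number of retained examples is, up to a constant, at most each of the earlier ones. In dimension $d$, for instance, it is $d/\eta$ times logarithmic factors, whereas each earlier bound grows polynomially in $R$ or in $1/L$.

**Table 1:** Orders of magnitude sufficient for excess risk $\eta L$, when $\bar\ell(f^*)\le L\le1$ and $\eta\le1$. Here $\Gamma=\Gamma(R^2/\eta)$ is defined in Eq. (2), and $\Lambda\asymp\min\{\Gamma+R^2,\ \Gamma\ln(4/L)\}$.

| Learner | Examples received | Examples retained |
|---|---|---|
| Zhang et al. (2012) | $R^2/(\eta^2L)$ | $R^2/(\eta^2L)$ |
| Zhang et al. (2013) | $R^2/(\eta^2L)$ | $R^2/\eta^2$ |
| Bayesian mixture (Theorem 1) | $\Gamma/(\eta L)$ | $\Gamma/(\eta L)$ |
| **This paper (Theorem 2)** | $\Lambda/(\eta L)$ | $\Lambda/\eta$ |

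The obstacle is that an example kept with small probability needs a large importance weight, which breaks the usual analysis of mixtures. We overcome it by predicting the less likely label with a *power mean* of the posterior probabilities. We then show that no conservative learner can do substantially better, for any kernel.

## Related Work

We discuss fast rates for logistic regression first, and then online methods that limit the number of stored examples.

### Kernel Logistic Regression

Mixture predictors (Vovk 1990) have logarithmic regret for logistic regression (Kakade and Ng 2005; Foster et al. 2018). With kernels their regret is governed by a log-determinant (Kakade, Seeger, and Foster 2005). Di Gennaro, Chakraborty, and Zhivotovskiy (2026) study how to implement such mixtures by sampling.

These predictors are improper, meaning that they need not belong to the comparison class, and so is ours. This is unavoidable, since proper learners suffer polynomial regret for large $R$, even in two dimensions (Hazan, Koren, and Levy 2014). Cheaper second-order methods have regret exponential in $R$ (Calandriello, Lazaric, and Valko 2017) or linear in $R$ (Jézéquel, Gaillard, and Rudi 2020). Nyström methods use few centers but fit their coefficients to all examples (Della Vecchia et al. 2020). None of these methods skips updates.

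### Online Learning and Subsampling

Zhang et al. (2013) retain an example with probability proportional to the derivative of its loss. They show that the resulting sparsity is nearly optimal in the worst case. Li and Liao (2024) give related small-loss bounds under a memory budget. Neither result gives faster rates for smoother kernels.

For the logistic loss, this retention probability is also the one used in local case-control sampling (Fithian and Hastie 2014). That analysis is parametric and asymptotic, and it relies on a pilot estimate. Vayness and Sangnier (2026) give an asymptotic theory of weighted subsampling with kernels.

We borrow the retention probability from these works, and the relative-entropy comparison from Kakade and Ng (2005). Our contributions are the prediction rule that makes the two compatible (Lemma 2), the resulting guarantees, and the lower bounds.

## Online Learning for KLR

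Let $\kappa$ be a nonzero kernel with $\kappa(x,x)\le1$. Let $\mathcal H$ be its reproducing kernel Hilbert space, $\phi(x)=\kappa(x,\cdot)$, and $\Omega=\{f\in\mathcal H:\|f\|\le R\}$. Labels are $\pm1$. Write $\sigma(z)=1/(1+e^{-z})$ and $\ell(z)=-\ln\sigma(z)$, and define

$$
\bar\ell(f)=\mathrm E[\ell(yf(x))],\qquad \bar h(f)=\mathrm E[\ell''(f(x))].
$$

Let $f^*$ minimize $\bar\ell$ over $\Omega$. The function $\ell''$ is even and $\ell''\le|\ell'|\le\ell$, so $\bar h\le\bar\ell$. Our benchmark is

$$
\ell^*_\eta=\inf_{f\in\Omega}\big\{\bar\ell(f)+(e^{\eta/2}-1)\bar h(f)\big\}.
$$

For $0<\eta<2$ it satisfies $\ell_\eta^*\le e^{\eta/2}\bar\ell(f^*)\le\frac2{2-\eta}\bar\ell(f^*)$.

A learner has a random seed and a *record*, which lists the retained examples and their arrival times. We call it **conservative** if its predictor $f_t$, its rule for deciding whether to retain $(x_t,y_t)$, and its final output are determined by the seed, the time and the record. The algorithms of Zhang et al. (2012; 2013) are of this kind. We write $N$ for the number of retained examples, and $\ell_t=\ell(y_tf_t(x_t))$.

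Let $\mathcal A_n$ be the set of finite sums $A=\sum_i\nu_i\,\phi(x_i)\otimes\phi(x_i)$ with $\nu_i\ge0$ and $\sum_i\nu_i\le n$. The maximum information gain and the maximum effective dimension are

$$
\Gamma(n)=\sup_{A\in\mathcal A_n}\ln\det(I+A),\qquad D(n)=\sup_{A\in\mathcal A_n}\operatorname{tr}\big(A(I+A)^{-1}\big). \tag{2}
$$

Comparing eigenvalue by eigenvalue gives

$$
D(n)\le\Gamma(n)\le\min\{n,\ (1+\ln(1+n))D(n)\},\qquad \Gamma(cn)\le c\,\Gamma(n)\quad(c\ge1). \tag{3}
$$

If $\dim\mathcal H=d$, then $\Gamma(n)\le d\ln(1+n/d)$. On $[0,1]^d$ and for $n\ge1$, Janz, Akhavan, and Tsybakov (2026) show that:

- $D(n)\asymp\Gamma(n)\asymp n^{d/(2\nu+d)}$ for the Matérn-$\nu$ kernel;
- $\Gamma(n)=O(\ln^{d+1}(e+n))$ for the Gaussian kernel.

They use equal weights. Their upper bounds allow repeated points and depend only on the total weight, so they apply to Eq. (2).

### Non-conservative Online Learning for KLR

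We begin with the Bayesian mixture. Fix $\eta>0$ and $\gamma\ge\Gamma(R^2/\eta)$, and set $v=R^2/\gamma$. The prior $Q_1$ is the law of a centered Gaussian process $g$ with covariance $v\kappa$. On a fixed sequence $x_1,\dots,x_T$, we may write $g(x_t)=\langle w,\phi(x_t)\rangle$, where $w\sim\mathcal N(0,vI)$ on $E=\operatorname{span}\{\phi(x_t)\}$.

**Lemma 1.** *For every $f\in\Omega$ there is a Gaussian law $Q$ on $E$, centered at the projection of $f$ and with covariance at most $vI$, such that $\mathrm{KL}(Q\|Q_1)\le\gamma$ and $\operatorname{Var}_Q g(x_t)\le\eta$ for all $t$. Moreover, for $\xi\sim\mathcal N(0,1)$ and all $z,s$,*

$$
\mathrm E[\ell(z+s\xi)]\le\ell(z)+(e^{s^2/2}-1)\ell''(z)\le e^{s^2/2}\ell(z). \tag{4}
$$

*Proof.* We use the optimal design argument of Kiefer and Wolfowitz (1960). Put $n=R^2/\eta$. Let $A$ maximize $\ln\det(I+A)$ among the members of $\mathcal A_n$ supported on $x_1,\dots,x_T$. The derivative toward $n\,\phi(x_t)\otimes\phi(x_t)$ is nonpositive, so

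$$
n\langle\phi(x_t),(I+A)^{-1}\phi(x_t)\rangle\le\operatorname{tr}\big(A(I+A)^{-1}\big)\le\gamma .
$$

Give $Q$ the covariance $v(I+A)^{-1}$. Each variance is then at most $v\gamma/n=\eta$, and

$$
\mathrm{KL}(Q\|Q_1)\le\frac{R^2}{2v}+\frac12\ln\det(I+A)\le\gamma .
$$

For Eq. (4), note that $\ell''''=\ell''(1-6\ell'')\le\ell''$. The heat equation and Grönwall's inequality give $\mathrm E[\ell''(z+\sqrt u\,\xi)]\le e^{u/2}\ell''(z)$. Now integrate the identity $\frac{d}{du}\mathrm E[\ell(z+\sqrt u\,\xi)]=\frac12\mathrm E[\ell''(z+\sqrt u\,\xi)]$ over $[0,s^2]$. □

We will use the Donsker–Varadhan inequality

$$
\mathrm E_Q[F]\le\mathrm{KL}(Q\|Q_1)+\ln\mathrm E_{Q_1}[e^F]. \tag{5}
$$

The next theorem is a variant of the bound of Kakade, Seeger, and Foster (2005), included as a baseline.

**Theorem 1.** *Let $f_t$ be the log-odds of the Bayesian predictive distribution after $t-1$ i.i.d. examples, and let $\hat f=\frac1T\sum_tf_t$. Then $\mathrm E[\bar\ell(\hat f)]\le\ell^*_\eta+\gamma/T$.*

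*Proof.* The predictive probabilities multiply to the marginal likelihood. Hence Eq. (5) gives $\sum_t\ell_t\le\sum_t\mathrm E_Q[\ell(y_tg(x_t))]+\mathrm{KL}(Q\|Q_1)$. Apply Lemma 1 and take expectations. Finally use $\mathrm E[\ell_t]=\mathrm E[\bar\ell(f_t)]$ and the convexity of $\ell$. □

### Conservative Online Learning for KLR

We would like to keep an example with probability about $1-p_t(y_t|x_t)$, where $p_t$ is the current prediction. To avoid bias, its likelihood must be raised to a power inversely proportional to this probability. That power is large when the prediction is confident and correct, so Jensen's inequality no longer controls the normalizing constant of the posterior. We therefore change the prediction rule.

**Power mean based approach.** Given a law $Q_t$ and an exponent $\theta\in(0,1/2]$, define

$$
\mu_t(y|x)=\big(\mathrm E_{g\sim Q_t}[\sigma(yg(x))^\theta]\big)^{1/\theta}.
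$$

By Jensen's inequality the two values sum to at most one. Let $y^\circ$ be a label with the smaller value, which is at most $1/2$. We predict

$$
p_t(y^\circ|x)=\mu_t(y^\circ|x),\qquad p_t(-y^\circ|x)=1-\mu_t(y^\circ|x). \tag{6}
$$

All the leftover probability thus goes to the more likely label, which is the one that may receive a large weight.

---

**Algorithm 1** A power mean based conservative algorithm for KLR

**Input:** prior $Q_1$, exponent $\theta$, floor $\varepsilon\ge0$, sampling rate $\rho\in(0,1]$

**for** $t=1,\dots,T$ **do**

1. Define $p_t$ by Eq. (6), and set $f_t(x)=\ln\frac{p_t(1|x)}{p_t(-1|x)}$.
2. Receive $(x_t,y_t)$, and set $c_t=\max\{1-p_t(y_t|x_t),\ \varepsilon\}$.
3. Draw $Z_t\sim\mathrm{Bernoulli}(\rho c_t)$.
4. If $Z_t=1$, retain the example and set $Q_{t+1}(dg)\propto\sigma(y_tg(x_t))^{\theta/(2c_t)}\,Q_t(dg)$.
5. Otherwise discard it and set $Q_{t+1}=Q_t$.

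**end for**

**Output:** $\hat f=\frac1T\sum_{t=1}^Tf_t$

---

Algorithm 1 is conservative. Its output depends on $x$ only through $\kappa(x,x)$ and the values $\kappa(x_t,x)$ at retained points, which are its support vectors. We analyze two parameter settings, in which $\theta_0\in(0,1/2]$ is an absolute constant supplied by Lemma 2.

- **Setting A:** $0<\varepsilon\le1/4$ and $\theta=1/(2\ln(1/\varepsilon))$. Put $\Lambda=4\gamma\ln(1/\varepsilon)$.
- **Setting B:** $\varepsilon=0$ and $\theta=\theta_0/(1+v)$. Put $\Lambda=2(\gamma+R^2)/\theta_0$.

In both settings $\Lambda=2\gamma/\theta$. The following is our main result.

**Theorem 2.** *Let $\eta>0$, $\gamma\ge\Gamma(R^2/\eta)$ and $v=R^2/\gamma$. In either setting, Algorithm 1 run on $T$ i.i.d. examples from any distribution satisfies*

$$
\mathrm E[\bar\ell(\hat f)]\le\frac1T\sum_{t=1}^T\mathrm E[\bar\ell(f_t)]\le\ell^*_\eta+\frac{\Lambda}{\rho T},
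\qquad
\mathrm E[N]\le\rho T(\ell^*_\eta+\varepsilon)+\Lambda .
$$

*More generally, for every fixed sequence and every $f\in\Omega$,*

$$
\mathrm E\sum_t\ell_t\le\sum_t\Big[\ell(y_tf(x_t))+(e^{\eta/2}-1)\ell''(f(x_t))\Big]+\frac\Lambda\rho,
\qquad
\mathrm E[N]\le\rho\,\mathrm E\sum_t(\ell_t+\varepsilon). \tag{7}
$$

To compare with Eq. (1), take $\rho=1$, $\gamma=\Gamma=\Gamma(R^2/\eta)$ and $T\ge4$. Use Setting B or Setting A with $\varepsilon=1/T$, whichever has the smaller $\Lambda$. Then, for an absolute constant $C$,

$$
\mathrm E[\bar\ell(\hat f)]\le\frac2{2-\eta}\,\bar\ell(f^*)+\frac{C\min\{\Gamma+R^2,\ \Gamma\ln T\}}{T}.
$$

Since $\Gamma\le R^2/\eta$, this contains Eq. (1) up to the constant. It also gives rates that Eq. (1) cannot.

- In dimension $d$, the choice $\eta=1/T$ gives excess risk $O(d\ln(e+RT)\ln T/T)$.
- For the Matérn-$\nu$ kernel and fixed $R$, optimizing $\eta$ gives excess risk $O(T^{-(2\nu+d)/(2\nu+2d)})$.

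The proof rests on the following one-step inequality. We say that $U$ is *$v$-strongly log-concave* if it is constant, or if it has a density $e^{-W}$ with $W(z)-z^2/(2v)$ convex.

**Lemma 2.** *Let $U$ be a real random variable with $a=(\mathrm E[\sigma(-U)^\theta])^{1/\theta}\le1/2$. Put $p(-1)=a$, $p(1)=1-a$ and $c(y)=\max\{1-p(y),\varepsilon\}$. In Setting A,*

$$
\mathrm E\Big[\big(\sigma(yU)/p(y)\big)^{\theta/(2c(y))}\Big]\le1\qquad\text{for both }y=\pm1. \tag{8}
$$

*The same holds in Setting B, for a sufficiently small absolute constant $\theta_0$, if $U$ is $v$-strongly log-concave.*

*Proof.* Let $u=\sigma(-U)/a$, so that $\mathrm E[u^\theta]=1$. For $y=-1$ we have $2c(-1)\ge1$, and Eq. (8) follows from Jensen's inequality.

For $y=1$, put $k=a/c(1)\in(0,1]$. We have

$$
\frac{\sigma(U)}{1-a}=1+\frac{a(1-u)}{1-a}\le\exp\Big(\frac{a(1-u)}{1-a}\Big).
$$

So the variable in Eq. (8) is at most $\big(e^{\theta k(1-u)}\big)^{1/(2(1-a))}$. Since $2(1-a)\ge1$, Jensen's inequality reduces the claim to $\mathrm E[e^{\theta k(1-u)}]\le1$. As $\mathrm E[u^\theta]=1$, this is equivalent to $\mathrm E[J(u)]\le0$, where

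$$
J(u)=\frac{e^{\theta k(1-u)}-1}{k}+u^\theta-1 .
$$

*Setting A.* We show that $J\le0$ on the whole range of $u$. That range lies in $(0,u_1]$ with $u_1=1/(k\varepsilon)$, because $u\le1/a$ and $a=kc(1)\ge k\varepsilon$.

We have $J(1)=0$, and $J'(u)$ has the sign of

$$
\theta k(u-1)-(1-\theta)\ln u .
$$

This function is convex and vanishes at $u=1$. Its slope there is negative, since $\theta\le1/(2\ln4)<0.361$. Hence $J$ increases on $(0,1]$, and on $[1,\infty)$ it first decreases and then increases. It therefore suffices to check the endpoint $u_1$.

The function $(z-1)/\ln z$ is increasing, so

$$
\theta k(u_1-1)\ge\frac{1/\varepsilon-1}{2\ln(1/\varepsilon)}\ge\frac3{2\ln4}.
$$

This gives $e^{\theta k(1-u_1)}\le0.34$. By concavity of $z\mapsto z^\theta$,

$$
u_1^\theta=\sqrt e\,k^{-\theta}\le1.65+0.6\,(1/k-1).
$$

Consequently $J(u_1)\le0.05-0.06/k<0$.

*Setting B.* Now $k=1$. If $U$ is constant, then $u=1$ and there is nothing to prove. Otherwise put $X=\ln u$ and $\chi=\min\{X^2,1\}/3$. Then $e^X-1\ge X+\chi$ and $|X+\chi|\le\frac43|X|$. Using $e^z\le1+z+\frac12z^2e^{|z|}$, we obtain

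$$
J(u)\le e^{-\theta(X+\chi)}+e^{\theta X}-2\le-\theta\chi+2\theta^2X^2e^{2\theta|X|}.
$$

We will find absolute constants $C_1$ and $\theta_1\le1/2$ such that

$$
\mathrm E\big[X^2e^{2\theta|X|}\big]\le C_1(1+v)\,\mathrm E[\chi]\qquad\text{whenever }\theta(1+v)\le\theta_1. \tag{9}
$$

The lemma then follows with $\theta_0=\min\{\theta_1,1/(2C_1)\}$. Below, $C$ denotes absolute constants. We use two standard facts.

- A log-concave variable $V$, centered or not, satisfies $\|V\|_j\le Cj\|V\|_2$ for all $j\ge2$ (Borell 1974).
- A 1-Lipschitz function $X$ of a $v$-strongly log-concave variable satisfies $\mathrm E[e^{\lambda(X-\mathrm EX)}]\le e^{\lambda^2v/2}$ for all real $\lambda$ (Ledoux 2001).

Write $a=\sigma(-z_0)$ with $z_0\ge0$, and let $V=U-z_0$ and $s^2=\mathrm E[V^2]$. The map $z\mapsto\ln\sigma(-z)$ is decreasing and 1-Lipschitz. On $[-1,\infty)$ its slope has absolute value at least $1/4$. Thus

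$$
\tfrac14\min\{|V|,1\}\le|X|\le|V| .
$$

By Cauchy–Schwarz and the first fact,

$$
48\,\mathrm E[\chi]\ge\mathrm E\Big[\frac{V^2}{1+V^2}\Big]\ge\frac{s^4}{s^2+\mathrm E[V^4]}\ge\frac{\min\{s^2,1\}}{C}.
$$

Suppose $s\le1$. Expanding the exponential and using the first fact gives $\mathrm E[V^2e^{2\theta|V|}]\le Cs^2$ once $\theta_1$ is small enough. This proves Eq. (9).

Suppose $s>1$. The second fact, Jensen's inequality and $\mathrm E[e^{\theta X}]=1$ give $-\theta v/2\le\mathrm E[X]\le0$. Since $\theta(1+v)\le1$, the second fact then gives $\mathrm E[X^4]\le C(1+v)^2$ and $\mathrm E[e^{4\theta|X|}]\le C$. Eq. (9) follows by Cauchy–Schwarz. □

*Proof of Theorem 2.* Fix the sequence. Each $Q_t$ is $\mathcal N(0,vI)$ reweighted by a log-concave function of $w$. Marginals preserve strong log-concavity (a consequence of Prékopa 1973), and $\|\phi(x_t)\|\le1$. So $g(x_t)$ is $v$-strongly log-concave under $Q_t$.

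Put $r_t=\theta/(2c_t)$, and apply Lemma 2 to $U=-y^\circ g(x_t)$. For either value of $Z_t$,

$$
\mathrm E_{Q_t}\exp\big(Z_tr_t[\ell_t-\ell(y_tg(x_t))]\big)\le1 .
$$

By the update rule, the product of these $T$ expectations telescopes. Thus, for every outcome of the coins,

$$
\mathrm E_{Q_1}\exp\Big(\sum_tZ_tr_t[\ell_t-\ell(y_tg(x_t))]\Big)\le1 .
$$

Let $Q$ be the law from Lemma 1, which does not depend on the coins. Eq. (5) yields

$$
\sum_tZ_tr_t\big(\ell_t-\mathrm E_Q[\ell(y_tg(x_t))]\big)\le\mathrm{KL}(Q\|Q_1).
$$

The $t$-th bracket is determined by $Z_1,\dots,Z_{t-1}$. Given these coins, $Z_tr_t$ has mean $\rho\theta/2$. Therefore

$$
\mathrm E\sum_t\big(\ell_t-\mathrm E_Q[\ell(y_tg(x_t))]\big)\le\frac{2\,\mathrm{KL}(Q\|Q_1)}{\rho\theta}. \tag{10}
$$

Lemma 1 now gives the first part of Eq. (7). The second part holds because $\mathrm E[N]=\rho\,\mathrm E\sum_tc_t$ and $1-p\le-\ln p$.

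For i.i.d. data, average Eq. (7) over the sequence. The predictor $f_t$ is independent of $(x_t,y_t)$, so $\mathrm E[\ell_t]=\mathrm E[\bar\ell(f_t)]$. Convexity of $\ell$ gives the bound for $\hat f$. □

Setting A uses no property of the prior, so Eq. (10) holds for any class of binary probability forecasters. With $K$ forecasters, $\rho=1$ and $\varepsilon=1/T$, the expected regret is at most $4\ln T\ln K$.

**Dictionary based approach.** The retained examples can share a smaller set of kernel centers. We use the approximate linear dependence test of Engel, Mannor, and Meir (2004); see also Orabona, Keshet, and Caputo (2008).

Maintain a dictionary $S$, initially empty. Let $P_t$ be the projection onto the span of $\phi(S)$ at time $t$, and define

$$
\psi_t(x)=\begin{cases}P_t\phi(x)&\text{if }\|\phi(x)-P_t\phi(x)\|\le\eta/R,\\ \phi(x)&\text{otherwise.}\end{cases}
$$

Run round $t$ of Algorithm 1 with $\psi_t$ in place of $\phi$. Add $x_t$ to $S$ when $Z_t=1$ and the second case applies. The learner remains conservative. Evaluating $\hat f(x)$ now requires only $|S|+1$ kernel evaluations.

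**Theorem 3.** *Let $\eta\le1$ and $\gamma\ge\max\{1,\Gamma(R^2/\eta)\}$. The dictionary based algorithm satisfies the i.i.d. bounds of Theorem 2 with $e^{3\eta}\bar\ell(f^*)$ in place of $\ell^*_\eta$. Its dictionary always satisfies $|S|\ln2\le\Gamma(|S|R^2/\eta^2)$.*

*Proof.* The vector $\psi_t(x_t)$ lies in $E$, has norm at most one, and is determined before $Z_t$ is drawn. Hence Eq. (10) holds with $\langle w,\psi_t(x_t)\rangle$ in place of $g(x_t)$.

Take $Q$ from Lemma 1 with $f=f^*$. Under $Q$, this variable has mean within $\eta$ of $f^*(x_t)$. Its standard deviation is at most $\sqrt\eta+\sqrt v\,\eta/R\le2\sqrt\eta$. By Eq. (4) and $|\ell'|\le\ell$, its expected loss is at most $e^{3\eta}\ell(y_tf^*(x_t))$. The rest of the proof of Theorem 2 is unchanged.

The determinant of the Gram matrix $K_S$ is the product of the squared residuals at insertion. So $\det(R^2K_S/\eta^2)\ge1$. Applying $1+\lambda\ge2\sqrt\lambda$ to each eigenvalue gives $\det(I+R^2K_S/\eta^2)\ge2^{|S|}$, and Eq. (2) completes the proof. □

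For example, take the Gaussian kernel on $[0,1]^d$, $R\ge1$, $\rho=1$ and $\eta=\varepsilon=1/T$. The excess risk is $O(\ln^{d+2}(RT)/T)$ with $O(\ln^{d+1}(RT))$ centers.

## Lower Bounds

### Examples and Updates for Every Kernel

Fix a real number $b$ such that the constant function $b$ belongs to $\mathcal H$ with norm at most $R/2$, and put $h=\ell''(b)$. The choice $b=0$, $h=1/4$ is available for every kernel. Larger $|b|$ corresponds to less label noise. Let $\mathcal P_h$ be the set of distributions with $P(y|x)=\sigma(yf(x))$ for some $f\in\Omega$ satisfying $\bar h(f)\le2h$.

**Theorem 4.** *Let $\eta\le1$ and $D=D(R^2/\eta)\ge1$. Consider a conservative learner with arbitrary real-valued output $\hat f$. Suppose that $T\le D/(\eta h)$, or that $\mathrm E[N]\le D/(2\eta)$ on all of $\mathcal P_h$. Then for some distribution in $\mathcal P_h$,*

$$
\mathrm E[\bar\ell(\hat f)]-\bar\ell(f^*)\ge\frac{\eta h}{1500}.
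$$

*Proof.* We use the hypercube method of Assouad (1983), together with a bound on the information contained in the record.

*Choice of points.* Put $n=R^2/\eta$ and $c=4n/D$. Choose $A\in\mathcal A_n$ with $\operatorname{tr}(A(I+A)^{-1})\ge3D/4$. Among subsets $S$ of its support, take one that maximizes $c^{|S|}\det K_S$, where the empty set has value one.

Adding a point cannot increase this value. So each feature in the support is within squared distance $1/c$ of $\operatorname{span}\phi(S)$. Splitting the trace over that span and its orthogonal complement gives $3D/4\le|S|+n/c$. Hence $|S|\ge D/2$.

Removing a point cannot increase the value either, so $(K_S^{-1})_{ii}\le c$ for all $i$. Take $m=\lceil D/2\rceil\le D$ points $z_1,\dots,z_m$ of $S$. Minimum-norm interpolation on $S$ gives functions $g_i\in\mathcal H$ with $g_i(z_j)=\mathbf 1\{i=j\}$ and $\|g_i\|^2\le c$.

*Distributions.* Let $\delta=\sqrt\eta/12$. For $\omega\in\{\pm1\}^m$, set $f_\omega=b+\delta\sum_i\omega_ig_i$. Under $P_\omega$, the input is uniform on the $z_i$ and $P_\omega(y|x)=\sigma(yf_\omega(x))$.

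For uniform $\omega$ we have $\mathrm E\|f_\omega-b\|^2\le4n\delta^2=R^2/36$. By Markov's inequality, at least $8/9$ of the vectors $\omega$ have $f_\omega\in\Omega$. Call these *good*. Since $|\ell'''|\le\ell''$, we have $0.92h\le\ell''\le1.09h$ on $[b-\delta,b+\delta]$. In particular, $P_\omega\in\mathcal P_h$ for good $\omega$.

*Information in the record.* Fix a good $\omega$, and let $\omega^i$ be $\omega$ with coordinate $i$ flipped. Write $P=P_\omega$ and $P'=P_{\omega^i}$. Let $\mathrm{KL}_i$ be the relative entropy between the laws of the seed and final record under $P$ and $P'$.

Put $\alpha=e^{2\delta}-1\le2.2\delta$. Since $\ln\sigma$ is 1-Lipschitz, every set $F$ of examples satisfies

$$
|P(F)-P'(F)|\le\alpha\min\{P(F),P'(F)\}.
$$

Condition on the seed and on the record before round $t$. The learner retains the example exactly when it lies in a certain set $F$. Let $F_i=F\cap\{x=z_i\}$. The round contributes to the record either an element of $F$ or the fact that nothing was retained.

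We bound the $\chi^2$ divergence between the two laws of this outcome. The elements of $F$ contribute at most $\alpha^2P(F_i)$, because $P$ and $P'$ agree away from $z_i$. The remaining outcome contributes

$$
\frac{(P(F^c)-P'(F^c))^2}{P'(F^c)}\le\alpha\,|P(F_i)-P'(F_i)|\le\alpha^2P(F_i).
$$

Relative entropy is at most $\chi^2$ divergence. The chain rule therefore gives

$$
\sum_i\mathrm{KL}_i\le2\alpha^2\,\mathrm E_\omega[N]\le\frac{\eta}{14}\,\mathrm E_\omega[N].
$$

Data processing from the full sample also gives

$$
\sum_i\mathrm{KL}_i\le T\cdot\tfrac12(2\delta)^2\cdot1.09h\le\frac{\eta hT}{66}.
$$

Under either hypothesis, $\frac1m\sum_i\mathrm{KL}_i\le1/8$. By Pinsker's inequality, the corresponding total variation distances average at most $1/4$.

*Risk.* Let $\hat\omega_i$ be the sign of $\hat f(z_i)-b$, with ties broken toward $+1$. Let $e(\omega)$ be the expected fraction of wrong signs. The probabilities of an error at coordinate $i$ under $\omega$ and $\omega^i$ sum to at least one minus their total variation distance. So the average of $e(\omega)$ over the cube is at least $\frac12\cdot\frac89\cdot\frac34=\frac13$.

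Vectors that are not good contribute at most $1/9$ to this average. Hence some good $\omega$ has $e(\omega)\ge2/9$. A wrong sign at $z_i$ costs conditional excess risk at least $0.92h\delta^2/2$. The total excess risk is at least $\frac29\cdot0.46h\delta^2\ge\eta h/1500$. □

Algorithm 1 matches both requirements at once. On $\mathcal P_h$, take $\rho=1$, $\gamma=\Gamma(R^2/\eta)$ and $T=\lceil\Lambda/(\eta h)\rceil$, with $\varepsilon=h$ in Setting A. By Theorem 2, the iterates have average excess risk $O(\eta h)$.

To count the updates, let $a^*\le1/2$ be the true probability of the rarer label at $x$, and let $a$ be its predicted probability. Then

$$
\mathrm E[1-p_t(y|x)\mid x]\le a^*+a\le3a^*+2(\sqrt a-\sqrt{a^*})^2 .
$$

Here $a^*\le2\ell''(f^*(x))$. The square is at most the conditional excess risk, because squared Hellinger distance is at most relative entropy. It follows that $\mathrm E[N]=O(hT)=O(\Lambda/\eta)$.

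By Eq. (3), rescaling $\eta$ by a constant changes $\Lambda$ by at most a constant factor. So the upper and lower bounds, for examples and for updates, differ by a factor $O(\Lambda/D)$.

- For every kernel, this factor is $O(\ln(e+R^2/\eta)\ln(1/h))$.
- For a Matérn kernel, it is $O(1)$ as soon as $\eta$ is small enough that $\Gamma(R^2/\eta)\ge R^2$.

### The Logarithmic Factor on Fixed Sequences

Consider a sequence in dimension $2d$ on which some $f\in\Omega$ has total loss at most one. The Bayesian mixture has total loss $O(d\ln R)$. Eq. (7), with $\eta=\rho=1$ and $\varepsilon=1/T$, bounds our loss plus updates by $O(d\ln R\ln T)$. The extra factor is necessary up to $\ln\ln T$.

**Theorem 5.** *Take the linear kernel on the unit ball of $\mathbb R^{2d}$. Let $T$ be sufficiently large and $(d\ln T)^3\le R\le T$. For every conservative learner there is a fixed sequence on which some $f\in\Omega$ has total loss at most one, while*

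$$
\mathrm E\Big[N+\sum_t\ell_t\Big]\ge c\,\frac{d\ln R\,\ln T}{\ln\ln T}
$$

*for an absolute constant $c>0$.*

*Proof.* It suffices to construct a random sequence independent of the seed. Put

$$
n=\lfloor T^{1/4}\rfloor,\qquad k=\ln n\ge2,\qquad q=\Big\lfloor \frac{k\ln R}{8\ln(ek)}\Big\rfloor .
$$

Split $\mathbb R^{2d}$ into $d$ orthogonal planes. In each, write $x(u)=(u,1)/\sqrt2$ for $u\in[0,1]$. The *filler* is the point $x(1)$ of the first plane, with label $+1$.

Each plane receives $q$ blocks of $3n$ rounds and maintains an interval $I$, initially $[0,1]$. A block is *active* if $|I|\ge R^{-1/4}$ when it starts. Inactive blocks consist of fillers. An active block is generated as follows.

1. Let $u$ be the point at fraction $1/k$ of $I$ from its left end.
2. Draw $y=+1$ with probability $1/k$, and $y=-1$ otherwise. Independently draw $\tau$ uniformly from $\{1,\dots,3n\}$.
3. Present fillers before round $\tau$, and present $(x(u),y)$ from round $\tau$ to the end of the block.
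4. Replace $I$ by its part to the left of $u$ if $y=+1$, and by its part to the right otherwise.

For large $T$ we have $3ndq\le T$. We pad the sequence with fillers.

*The comparator.* Each final interval has length at least $R^{-1/4}/k$. In each plane, give $f$ the component $R(1,-\zeta)/\sqrt{2d}$, where $\zeta$ is the midpoint of that interval. Then $\|f\|\le R$. Every margin is at least $R^{3/4}/(4k\sqrt d)\ge\ln T$, so the total loss is at most one.

*The cost of an active block.* By cost we mean loss plus updates. Condition on the seed and the earlier blocks. Let $a_t$ be the probability that the learner would give to $+1$ at $x(u)$ in round $t$ of the block, if it has retained nothing in the block so far. There are three cases.

- When fed only fillers, the learner retains one within $2n$ rounds. Then the event $\tau>2n$ forces an update, and the expected cost is at least $1/3$.
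- We have $\sum_{n<t\le2n}a_t\ge1$. On the event $\{\tau\le n,\ y=-1\}$, the learner either updates or loses at least one. This event has probability at least $1/6$.
- Neither condition holds. On the event $\{n<\tau\le2n,\ y=+1\}$, which has probability $1/(3k)$, the learner loses $-\ln a_\tau$. By Jensen's inequality this has conditional mean at least $\ln n=k$.

So every active block costs at least $1/6$ in expectation.

*The number of active blocks.* An active block increases $-\ln|I|$ in expectation by the binary entropy of $1/k$, which is at most $\ln(ek)/k$. The final value of $-\ln|I|$ therefore has mean at most $(\ln R)/8$. By Markov's inequality, each block is active with probability at least $1/2$. The total expected cost is at least $dq/12$, which proves the theorem. □

## Conclusions

We have shown that a conservative learner for KLR can attain the kernel-dependent rates of Bayesian mixtures, up to at most a logarithmic factor, while retaining a number of examples proportional to its cumulative loss. This replaces the term $R^2/\eta$ in the bound of Zhang et al. (2012) by a quantity governed by the information gain. For every kernel, the resulting sample size and number of updates are optimal among conservative learners up to logarithmic factors.

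Our guarantees hold in expectation, as does Eq. (1). They treat the posterior expectations in Eq. (6) as exact. In practice these would be estimated by log-concave sampling, and we claim no gain in running time over gradient methods. The lower bounds count retained examples, and we do not claim that the dictionary size in Theorem 3 is optimal.
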